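# Geometrizing the Attainability Gap: One Functional versus the Entire Density

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Hellinger modulus $b(\varepsilon)$ of a functional yields the lower bound $b(n^{-1/2})$ on its rate of convergence. For nonlinear functionals this bound need not be attainable. We show that the worst case of the gap is governed by the difficulty of estimating the entire distribution.

Let $\mathbf F$ be a class of distributions with a bounded metric $d$ and finite covering number $N(\varepsilon)$. Suppose that any two subsets of $\mathbf F$ at distance at least $\varepsilon$ can be tested against each other from $n$ observations, with errors summing to at most $1/2$. We prove that $F$ itself can then be estimated

$$\text{to within } CL\varepsilon \text{ from } CLn \text{ observations},\qquad L=\log\big(2+\log N(\varepsilon)\big),$$

where $C$ is an absolute constant. Consequently, if $\mathbf F$ has polynomial metric entropy or finite Kullback–Leibler radius, and every Lipschitz functional is estimable at the rate $n^{-r}$, then $F$ is estimable at the rate $n^{-r}(\log n)^{1+r}$. No convexity or smoothness is assumed.

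For classes of densities bounded above and below by positive constants, we obtain two exact characterizations. The modulus bound is attained for every functional if and only if the class has finite Hellinger doubling dimension. Every $C^{1,1}$ functional on $L_2$ is root-$n$ estimable if and only if the density is estimable at the rate $n^{-1/4}$. We do not know whether the logarithms can be removed in general.

**AMS subject classifications:** Primary 62G20; secondary 62C20, 62G07.

**Key Words and Phrases:** Modulus of continuity, Attainability, Nonlinear functionals, Testing between mixtures, Metric entropy, Random partitions.

# 1. Introduction

### 1.1. Background

We observe $X_1,\dots,X_n$ i.i.d. from an unknown $F$ in a class $\mathbf F$. Donoho and Liu (1987) measure the difficulty of estimating a real functional $T(F)$ by its modulus in Hellinger distance $H$. In two-sided form this is

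$$b_T(\varepsilon)=\sup\{|T(F)-T(G)|:\ F,G\in\mathbf F,\ H(F,G)\le\varepsilon\}.\tag{1.1}$$

For a regular modulus, no estimator converges uniformly at a rate faster than $b_T(n^{-1/2})$. Their Section 7 calls the distance between this bound and what can be achieved the *attainability gap*. It closes by contrasting functionals with the entire density, for which Birgé (1983) had obtained geometric rates, and asks why geometry should or should not give the right answer for an arbitrary nonlinear functional.

For linear functionals on convex classes the gap is now known to vanish (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). For $\int f^2$ over rough densities it does not (Bickel and Ritov, 1988).

The worst case over a family of smooth functionals has also been studied. Ibragimov, Nemirovski and Khasminskii (1986) and Nemirovski (2000) found smoothness thresholds for root-$n$ estimation in white noise. Koltchinskii and Zhilova (2021) determined the worst-case rate on a Euclidean ball, and Koltchinskii and Li (2023) treated models containing a suitable cube. Chang and Kuchibhotla (2026) give further debiasing results in Banach spaces. In a related direction, Balakrishnan, Kennedy and Wasserman (2023) show that first-order debiasing is optimal for several specific functionals when the class is a ball around a pilot estimate.

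The worst-case lower bounds in this literature are built on an ellipsoid, a ball or a cube, on which Kullback–Leibler divergence is controlled by squared distance. They leave open what happens on a given class that lacks this structure. Could every Lipschitz functional be easy on some class, while the density remains hard?

### 1.2. The New Approach

We show that, up to logarithms, this cannot happen on a class with polynomial entropy or finite Kullback–Leibler radius, whatever bounded metric is used.

The modulus bound rests on pairs of *points* that cannot be told apart. We use pairs of *sets* instead. Let $\tau_n$ be the largest distance between two subsets of $\mathbf F$ that cannot be tested against each other from $n$ observations. The distance to one of these sets is a Lipschitz functional whose estimation error is at least of order $\tau_n$. Our main result, Theorem 3.1, says that the whole of $F$ can be estimated with error not much larger than $\tau_n$.

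The obvious approach is to estimate the nearest point of a net, and it fails. Net points may be easy to identify, yet the true $F$ need not be one of them, and enlarging them to cover $\mathbf F$ destroys their separation.

We therefore use random families of separated cells which do not cover $\mathbf F$. The chance that $F$ falls in a cell may be exponentially small. It is nevertheless at least the *square root* of the weight that our current guess gives to a ball around $F$. Averaging the answers over all the families produces a better guess. Each repetition halves the logarithm of the weight, so about $\log\log N$ repetitions locate $F$.

Two ingredients are borrowed. The random cells are those of Calinescu, Karloff and Rabani (2005), analysed through ratios of ball masses as in Fakcharoenphol, Rao and Talwar (2004) and Mendel and Naor (2007). The passage from binary tests to identification of a cell is the Fourier decoding of the Hadamard code (Goldreich and Levin, 1989). What is new, to our knowledge, is the square-root step that combines them and the resulting converse for general classes.

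### 1.3. $b(n^{-1/2})$ and the $n^{-1/4}$ rule

Suppose that every Lipschitz functional is estimable at the rate $n^{-r}$, with a constant that may depend on the functional. Then $F$ is estimable at the following rates.

| Metric | Assumption on $\mathbf F$ | Rate for $F$ |
|---|---|---|
| any bounded metric | polynomial entropy, or finite Kullback–Leibler radius | $n^{-r}(\log n)^{1+r}$ |
| Hellinger, $r\le 1/2$ | densities bounded above | $n^{-r}(\log\log n)^{1+r}$ |
| Hellinger, $r\le 1/2$ | densities bounded above and away from zero | $n^{-r}$ |

Bounds on densities always refer to a fixed probability measure. Taking $r=1/2$ tells us on which classes the modulus bound can be attained for all functionals (Section 8).

Donoho and Liu also recall a theorem of Ibragimov and Hasminskii (1978), under which an $L_2$ rate slightly better than $n^{-1/4}$ for the density suffices for root-$n$ estimation. The same condition pervades semiparametric theory. Section 5 proves a converse for every class of uniformly bounded densities. If all $C^{1,1}$ functionals are root-$n$ estimable, then the density is estimable at the rate $n^{-1/4}$ up to a logarithmic factor. That factor disappears when the densities are also bounded away from zero.

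Under the assumptions of the first row, hard functionals are also typical. Section 6 shows that when $F$ has a rate exponent, almost every Lipschitz functional has the same one.

### 1.4. On the Logarithms, I

The general theorem loses a factor $L$ in both the error and the sample size. Section 9.2 shows that some enlargement of the sample is necessary. We have not determined whether a constant enlargement always suffices. In Hellinger distance it does whenever polynomial entropy gives the minimax rate (Corollary 4.2).

# 2. Preliminaries

The sample space is standard Borel, and $d$ is a bounded pseudometric on $\mathbf F$. We write $B(F,R)$ for a closed ball in $\mathbf F$, and $N(\varepsilon)$ for the least number of such balls of radius $\varepsilon$ that cover $\mathbf F$. We define $b_T$ as in (1.1), with $d$ in place of $H$. Procedures may be randomized. Estimators of $F$ take countably many values in $\mathbf F$, which is no restriction when $\mathbf F$ is separable.

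The minimax error of a functional is

$$\Delta_n(T;\alpha)=\inf\Big\{\delta:\ \sup_{F\in\mathbf F}P_F\{|T_n-T(F)|>\delta\}\le\alpha\ \text{ for some }T_n\Big\},$$

and $\Delta_n(T)=\Delta_n(T;1/8)$. We define $\Delta_n(\mathbf F)$ in the same way at level $1/8$, with the error $d(\hat F,F)$. We say that $T$ is *estimable at the rate* $\delta_n$ if $\Delta_n(T)=O(\delta_n)$, and similarly for $F$.

The quantity $\Delta_n(T;\alpha)$ is absolutely homogeneous in $T$, and

$$|\Delta_n(T)-\Delta_n(T')|\le\sup_{\mathbf F}|T-T'|,\qquad \Delta_n(T-T';1/4)\le\Delta_n(T)+\Delta_n(T').\tag{2.1}$$

For nonempty $A,B\subset\mathbf F$, let $d(A,B)$ be the infimum of the distances between their points, and put

$$\pi_n(A,B)=\inf_{0\le\phi\le1}\Big(\sup_{F\in A}E_F\phi+\sup_{F\in B}E_F(1-\phi)\Big),$$

where $\phi$ is a function of $n$ observations.

**Definition.** The *testing radius* of $\mathbf F$ is

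$$\tau_n=\sup\{d(A,B):\ \pi_n(A,B)>1/2\}.$$

Like the minimax errors, $\tau_n$ is nonincreasing in $n$. Suppose that $\pi_n(A,B)>1/2$, and that $T=0$ on $A$ and $T=t$ on $B$. Thresholding an estimator at $t/2$ gives a test, so

$$\Delta_n(T)\ge\Delta_n(T;1/4)\ge t/2.\tag{2.2}$$

**Lemma 2.1. (Elementary Bounds)** *Let $\omega$ be continuous, concave and nondecreasing, with $\omega(0)=0$. Then*

$$\tfrac12\,\omega(\tau_n)\ \le\ \sup\{\Delta_n(T):\ b_T\le\omega\}\ \le\ \omega(\Delta_n(\mathbf F)).$$

**Proof.** For the upper bound use $T(\hat F)$. For the lower bound, take $A,B$ with $\pi_n(A,B)>1/2$ and put $T(F)=\omega(\min\{d(F,A),d(A,B)\})$. Subadditivity of $\omega$ gives $b_T\le\omega$, and (2.2) applies. ∎

We call a Banach space $\mathcal C$ of functionals a *space of order $s$* if it has two properties:

- its norm dominates $\sup_{\mathbf F}|T|$;
- there is $K$ such that, whenever $d(A,B)=\varepsilon>0$, some $T\in\mathcal C$ with $\|T\|\le K$ equals $0$ on $A$ and $\varepsilon^s$ on $B$.

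For $0<s\le1$, let $\mathcal C^s$ consist of the functionals with $b_T(\varepsilon)\le c\,\varepsilon^s$ for all $\varepsilon\ge0$. Its norm is $\sup|T|$ plus the least such $c$. The functional used in Lemma 2.1 shows that $\mathcal C^s$ has order $s$. For any space of order $s$, (2.2) gives

$$\sup_{\|T\|\le1}\Delta_n(T;1/4)\ge\frac{\tau_n^s}{2K}.\tag{2.3}$$

**Lemma 2.2. (Uniformity)** *Let $\delta_n>0$. If every member of a space of order $s$ is estimable at the rate $\delta_n$, then $\tau_n^s=O(\delta_n)$.*

The proof of the main theorem is given in the next section. Other proofs not given in the text are in Section 10.

# 3. Estimating the distribution from tests

**Theorem 3.1. (Main Inequality)** *There is an absolute constant $C$ with the following property. Let $\varepsilon>\tau_n$ and $N(\varepsilon)<\infty$, and put $L=\log(2+\log N(\varepsilon))$. Then*

$$\Delta_m(\mathbf F)\le CL\varepsilon\qquad\text{for all } m\ge CLn.$$

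Fix $n$ and $\varepsilon>\tau_n$. By a *batch* we mean $200n$ observations.

### 3.1. Identifying a cell

**Lemma 3.2. (Decoding)** *Let $C_1,\dots,C_J$ be subsets of $\mathbf F$, some possibly empty, such that points in different subsets are at least $\varepsilon$ apart. There is a probability vector $p$, computed from one batch, such that*

$$E_F\,p(i)\ge1-10^{-6}\qquad\text{for all } i \text{ and all } F\in C_i .$$

**Proof.** For $\sigma\in\{-1,1\}^J$, let $A_\sigma$ be the union of the cells with $\sigma_i=-1$, and let $B_\sigma$ be the union of the others.

If both are nonempty, then $\pi_n(A_\sigma,B_\sigma)\le1/2$. So there is a test $\phi$ whose means on $A_\sigma$ and on $B_\sigma$ are separated by at least $0.4$. Average $\phi$ over 200 blocks of $n$ observations, and threshold in the middle of this gap. By Hoeffding's inequality we obtain $S_\sigma\in\{-1,1\}$ with

$$P_F\{S_\sigma\ne\sigma_i\}\le e^{-16}\qquad(F\in C_i).$$

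If one of the unions is empty, a constant $S_\sigma$ has this property.

Put $c_i=2^{-J}\sum_\sigma\sigma_iS_\sigma$. Bessel's inequality on $\{-1,1\}^J$ gives $\sum_ic_i^2\le1$ for every sample. For $F\in C_i$,

$$E_Fc_i^2\ge(E_Fc_i)^2\ge(1-2e^{-16})^2\ge1-10^{-6}.$$

Set $p(i)=c_i^2$, and add the remaining mass to the first coordinate. ∎

### 3.2. The square-root step

**Lemma 3.3. (Square Root)** *Let $Z\subset\mathbf F$ be finite, let $q$ be a strictly positive probability vector on $Z$, and let $R\ge0$. One batch yields a probability vector $q'$ on $Z$ such that, for every $F\in\mathbf F$,*

$$q'\big(B(F,R+\varepsilon)\big)\ \ge\ W\sqrt{q\big(B(F,R)\big)},$$

*where $W$ depends on $F$ and the data, $0\le W\le1$, and $E_FW\ge1-10^{-6}$.*

**Proof.** Choose $\rho$ uniformly from $\{R,R+\varepsilon\}$. Independently, order $Z$ by first appearance in an i.i.d. sequence drawn from $q$, and denote this order by $\prec$. For $\xi=(\rho,\prec)$ define the cells

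$$C_z(\xi)=\{G\in\mathbf F:\ d(G,z)\le\rho,\ \ d(G,z')>\rho+\varepsilon\ \text{ for all } z'\prec z\},\qquad z\in Z.$$

By the triangle inequality, points in different cells are more than $\varepsilon$ apart. Let $p_\xi$ be the vector supplied by Lemma 3.2. Compute all the $p_\xi$ from the same batch, and put

$$q'=E_\xi\,p_\xi .$$

This is a finite sum in which only the weights depend on $q$. Thus $q'$ is jointly measurable in $q$ and the data.

Fix $F$, and put $u_j=q(B(F,R+j\varepsilon))$ for $j=0,1,2$. We may assume $u_0>0$. Let $\mathcal E$ be the event, determined by $\xi$, that $F$ lies in some cell. It occurs exactly when the first point of $Z$ within distance $\rho+\varepsilon$ of $F$ is also within distance $\rho$. That first point is distributed as $q$ conditioned on $B(F,\rho+\varepsilon)$. Hence

$$P_\xi(\mathcal E)=\frac12\Big(\frac{u_0}{u_1}+\frac{u_1}{u_2}\Big)\ge\sqrt{\frac{u_0}{u_2}}\ge\sqrt{u_0}.$$

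On $\mathcal E$, let $z(\xi)$ be the label of the cell containing $F$. It lies in $B(F,R+\varepsilon)$. Put $W=E_\xi[\,p_\xi(z(\xi))\mid\mathcal E\,]$. Then $q'(B(F,R+\varepsilon))\ge P_\xi(\mathcal E)\,W$. Lemma 3.2 gives $E_FW\ge1-10^{-6}$. ∎

### 3.3. Iteration

**Proof of Theorem 3.1.** Let $Z$ be the set of centers of a minimal $\varepsilon$-cover, and let $q_0$ be uniform on $Z$. Put $R_k=(k+1)\varepsilon$ and $\gamma=10^{-3}$. Given $q_k$, apply Lemma 3.3 with $R=R_k$ and a fresh batch, and set

$$q_{k+1}=(1-\gamma)q'+\gamma q_k .$$

Fix $F$, and write $h_k=-\log q_k(B(F,R_k))$. Then $0\le h_0\le\log N(\varepsilon)$.

If $W\ge1-\gamma$ in this round, then

$$h_{k+1}\le\tfrac12h_k-2\log(1-\gamma)\le\tfrac12h_k+0.0021 .$$

In any case $h_{k+1}\le h_k+\log(1/\gamma)\le h_k+7$. By Markov's inequality, the conditional probability of $W<1-\gamma$, given the past, is at most $10^{-3}$. Therefore $E_Fh_{k+1}\le0.51\,E_Fh_k+0.0091$, and

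$$E_Fh_k\le(0.51)^k\log N(\varepsilon)+0.02.\tag{3.1}$$

Take the first $k$ for which the right side is at most $0.08$. Then $k+1$ is at most an absolute multiple of $L$. Since $0.08/\log2<1/8$, we have $q_k(B(F,R_k))>1/2$ with probability at least $7/8$.

Let $\hat F$ be the first $z\in Z$, in a fixed enumeration, with $q_k(B(z,2R_k))>1/2$. If there is none, choose any fixed point. On the event above such a $z$ exists, because every $z\in Z\cap B(F,R_k)$ qualifies. The balls $B(\hat F,2R_k)$ and $B(F,R_k)$ then each have mass greater than $1/2$, so they intersect. Thus $d(\hat F,F)\le3(k+1)\varepsilon$, and we have used $200kn$ observations. ∎

### 3.4. Rates

Write $\mathrm{KL}(F,Q)=\int\log(dF/dQ)\,dF$. We consider two alternative assumptions.

- **(E)** $\log N(\varepsilon)\le A\varepsilon^{-p}$ for $0<\varepsilon\le1$, with some finite $A,p>0$.
- **(K)** $\kappa=\inf_Q\sup_{F\in\mathbf F}\mathrm{KL}(F,Q)<\infty$.

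Condition (K) does not involve the metric. It holds with $\kappa\le\log M$ if all densities are bounded by $M$. Under (K), testability itself controls the entropy.

**Lemma 3.4. (Packing)** *If $F_1,\dots,F_J\in\mathbf F$ are at mutual distances at least $\varepsilon>\tau_n$, then for every probability measure $Q$,*

$$\log J\le1+201\,n\max_i\mathrm{KL}(F_i,Q).$$

**Proof.** Apply Lemma 3.2 to the singletons $\{F_i\}$, and draw an index from $p$. Fano's inequality gives $(1-10^{-6})\log J\le\log2+200n\max_i\mathrm{KL}(F_i,Q)$. ∎

**Theorem 3.5. (Finite Information Radius)** *Assume (K), and put $L=\log(2+n\kappa)$. There is an absolute constant $C$ such that, for $m\ge CLn$,*

$$\frac{\Delta_m(\mathbf F)}{CL}\ \le\ \sup\{\Delta_n(T):\ |T(F)-T(G)|\le d(F,G)\ \text{on }\mathbf F\}\ \le\ \Delta_n(\mathbf F).$$

**Corollary 3.6.** *Assume (E) or (K), and let $a>0$. There is $C_a$, depending also on the constants in the assumption, such that*

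$$\Delta_m(\mathbf F)\le C_a(\log n)(\tau_n+n^{-a})\qquad\text{for } n\ge2,\ m\ge C_an\log n.\tag{3.2}$$

*In particular, if $r>0$ and $\tau_n=O(n^{-r})$, then $F$ is estimable at the rate $n^{-r}(\log n)^{1+r}$. This is the case if every Lipschitz functional is estimable at the rate $n^{-r}$.*

# 4. Hellinger loss

Now let $d=H$, where $H^2(F,G)=\int(\sqrt f-\sqrt g)^2$. In this metric we can stop the iteration early and finish by classical methods. We use three published facts, in which $C$ is absolute.

- **[H1]** (LeCam, 1973; Birgé, 1983.) Let $\varepsilon_0\ge n^{-1/2}$. Suppose that, for every $\varepsilon\ge\varepsilon_0$, each ball of radius $2\varepsilon$ in $\mathbf F$ can be covered by $\exp(n\varepsilon_0^2)$ balls of radius $\varepsilon$. Then $\Delta_n(\mathbf F)\le C\varepsilon_0$.
- **[H2]** (Birgé, 2006; Baraud, 2011.) Given $G_1,\dots,G_J$ and $n$ observations from any $F$, one can select $\hat G$ among them with
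$$E_FH^2(F,\hat G)\le C\big(\min_jH^2(F,G_j)+(1+\log J)/n\big).$$
- **[H3]** (Birgé and Massart, 1998.) $\mathrm{KL}(F,Q)\le(2+\log\|dF/dQ\|_\infty)\,H^2(F,Q)$.

**Theorem 4.1. (Hellinger Refinement)** *If $d=H$ and $\varepsilon\ge n^{-1/2}$, then Theorem 3.1 holds with*

$$L=\log\Big(2+\frac{\log N(\varepsilon)}{n\varepsilon^2}\Big).$$

The ratio inside the logarithm compares Birgé's sample size $\varepsilon^{-2}\log N(\varepsilon)$ with the sample size needed for testing. When Birgé's rate is minimax, the loss reduces to a constant.

**Corollary 4.2.** *Suppose (E) holds for $H$, and $\liminf_n n^{1/(2+p)}\Delta_n(\mathbf F)>0$. Then the largest minimax error of a 1-Lipschitz functional is of exact order $n^{-1/(2+p)}$.*

No hypothesis on likelihood ratios enters this corollary. The next result instead assumes bounded densities and nothing about entropy.

**Theorem 4.3. (Bounded Densities)** *Let the members of $\mathbf F$ have densities $f\le M$ with respect to a probability measure $\mu$. Suppose $\tau_n=O(n^{-r})$ in Hellinger distance, where $0<r\le1/2$.*

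*(a) $F$ is estimable at the rate $n^{-r}(\log\log n)^{1+r}$.*

*(b) If the densities are also bounded below by a common positive constant, then $F$ is estimable at the rate $n^{-r}$. Moreover, for $0<\varepsilon\le\sqrt2$, each ball of radius $2\varepsilon$ is covered by $\exp(C\varepsilon^{2-1/r})$ balls of radius $\varepsilon$, where $C$ depends on the class.*

Part (b) needs only Lemma 3.4 and the classical facts, and is close in spirit to the earlier lower bounds of Section 1.1. Part (a) uses the square-root step.

# 5. Smooth functionals

Let $\mathbf F$ be any class of densities bounded by $M$ with respect to a probability measure $\mu$, and let $d$ be the $L_2(\mu)$ distance. For $1<s\le2$, let $\mathcal C^s$ be the space of Fréchet differentiable $T:L_2(\mu)\to\mathbf R$ with finite norm

$$\|T\|=\sup|T|+\sup\|\nabla T\|_2+\sup_{f\ne g}\frac{\|\nabla T(f)-\nabla T(g)\|_2}{\|f-g\|_2^{s-1}} .$$

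The case $s=2$ is what we mean by $C^{1,1}$.

**Theorem 5.1.** *In this setting $\mathcal C^s$ is a space of order $s$, with $K$ depending only on $M$. Each $T\in\mathcal C^s$ satisfies*

$$\Delta_{6n}(T)\le\|T\|\big(\Delta_n(\mathbf F)^s+5\sqrt{M/n}\big).\tag{5.1}$$

The upper bound comes from the usual one-step estimator. Combined with Section 3, the first assertion shows that its requirement on the pilot estimate cannot be substantially weakened on any such class.

**Corollary 5.2. (The $n^{-1/4}$ Rule)** *Let $1<s\le2$ and $r=1/(2s)$.*

*(a) If the density is estimable in $L_2$ at the rate $n^{-r}$, then every $T\in\mathcal C^s$ is estimable at the rate $n^{-1/2}$.*

*(b) If every $T\in\mathcal C^s$ is estimable at the rate $n^{-1/2}$, then the density is estimable in $L_2$ at the rate $n^{-r}(\log n)^{1+r}$.*

*(c) If the densities are also bounded below by a common positive constant, then (b) holds without the logarithm.*

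A particular functional may need less than this, as $\int f^2$ does on Hölder classes (Bickel and Ritov, 1988). The corollary concerns what is needed to estimate all of them.

# 6. Typical functionals

The functional in Lemma 2.1 depends on $n$. We now obtain a single functional that is hard at all large sample sizes.

Following Hunt, Sauer and Yorke (1992), a property holds for *almost every* element of a Banach space if there is a random element $S$, with compactly supported law, such that $T_0+S$ has the property almost surely for each fixed $T_0$.

**Theorem 6.1.** *Almost every $T$ in a space of order $s$ satisfies*

$$\Delta_n(T)\ge(\log_2 2n)^{-4}\,\tau_{2n}^s\qquad\text{for all large } n.$$

**Corollary 6.2.** *Assume (E) or (K), and suppose $\Delta_n(\mathbf F)=n^{-r+o(1)}$ with $0\le r<\infty$. For $0<s\le1$, almost every $T\in\mathcal C^s$ has*

$$\Delta_n(T)=n^{-rs+o(1)} .$$

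*The same holds for $1<s\le2$ in the setting of Section 5, provided $rs\le1/2$.*

# 7. Comparison with other lower bounds

Lower bounds for an entire density are usually proved with many hypotheses, by the lemmas of Fano or Assouad. Lower bounds for nonlinear functionals are usually proved with two mixtures. Our result shows that two mixtures also suffice for the entire density, up to logarithms.

We use the testing theorem of LeCam (see Kraft, 1955). For a dominated class, $1-\pi_n(A,B)$ is the infimum of the total variation distance between finite mixtures of $\{F^{\otimes n}:F\in A\}$ and of $\{F^{\otimes n}:F\in B\}$.

**Corollary 7.1.** *Let $\mathbf F$ be dominated and satisfy (E) or (K). Suppose $\liminf_n n^r\Delta_n(\mathbf F)>0$ for some $r\ge0$. There is $c>0$ such that, for all large $n$, two finitely supported priors have the following properties:*

- *their supports are at distance at least $cn^{-r}(\log n)^{-1-r}$;*
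- *the mixture laws of $n$ observations are at total variation distance less than $1/2$.*

**Proof.** Apply (3.2) with $a>r$ and $m=\lceil C_an\log n\rceil$. This bounds $\tau_n$ below by a positive multiple of $n^{-r}(\log n)^{-1-r}$. Then use the testing theorem. ∎

Thus, on these classes, any polynomial lower bound proved by any method can be recovered to within logarithms from a single test.

# 8. Attainability of the geometric lower bound

Return to $d=H$. We say that *the modulus is attained* for $T$ if there is $C$ such that $\Delta_n(T)\le b_T(Cn^{-1/2})$ for all $n$. A class has *finite doubling dimension* if every ball can be covered by a bounded number of balls of half its radius.

**Theorem 8.1.**

*(a) If $F$ is estimable at the rate $n^{-1/2}$, the modulus is attained for every functional.*

*(b) Suppose the modulus is attained for every Lipschitz functional. Under (E) or (K), $F$ is then estimable at the rate $n^{-1/2}(\log n)^{3/2}$. For uniformly bounded densities, it is estimable at the rate $n^{-1/2}(\log\log n)^{3/2}$.*

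*(c) For densities bounded above and below by positive constants, the modulus is attained for every functional if and only if $\mathbf F$ has finite doubling dimension.*

**Proof.** For (a), use $T(\hat F)$. Under the hypothesis of (b), Lemma 2.2 gives $\tau_n=O(n^{-1/2})$, and we apply Corollary 3.6 or Theorem 4.3(a). In (c), necessity is Theorem 4.3(b) with $r=1/2$, and sufficiency follows from [H1] and (a). ∎

This answers the question of Section 1.1 for the worst case. Under (E) or (K), if the density has Hellinger rate $n^{-r+o(1)}$, then almost every functional with modulus $O(\varepsilon^s)$, $0<s\le1$, has rate $n^{-rs+o(1)}$. The modulus bound is at most of order $n^{-s/2}$. When $r<1/2$, its success on a particular functional must therefore come from additional structure, such as linearity.

# 9. Discussion

### 9.1. Two examples

Consider the decreasing densities on $[0,1]$ bounded by $M>1$. Their Hellinger entropy is $O(1/\varepsilon)$, and their minimax rate is $n^{-1/3}$ (see Birgé, 1987). By Corollary 4.2, the hardest Lipschitz functional has exact rate $n^{-1/3}$, although its modulus bound is at most of order $n^{-1/2}$.

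Next consider the densities on $[0,1]$ with $\int f^3\le M^2$, where $M>1$. Donoho and Liu show that $\int f^2$ is Lipschitz on such a class, and wonder whether the resulting bound is too optimistic. Here $\kappa\le\log M$ by Jensen's inequality. For small $\eta>0$, the class contains the infinite separated family $1+\eta r_j$, where $r_j$ are the Rademacher functions. Lemma 3.4 therefore keeps $\tau_n$ bounded away from zero. By Theorem 6.1, almost every Lipschitz functional on this class has no polynomial rate at all.

### 9.2. On the Logarithms, II

The main inequality cannot hold with $m=n$. Let $\theta$ lie on the unit sphere of $\mathbf R^p$, with Euclidean distance. One observation consists of $\theta$ and a uniform random point $Y$ of the sphere, presented in random order.

Let $T$ be 1-Lipschitz, with median $t$ under the uniform measure. Report whichever of the two observed values of $T$ lies farther from $t$. The error is at most $2|T(Y)-t|$, so concentration on the sphere gives $\Delta_1(T)\le C/\sqrt p$ for every such $T$.

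Under the uniform prior, however, each observed point is equally likely to be $\theta$. With probability $1/2$ the two points are at least $\sqrt2$ apart. Hence $\Delta_1(\mathbf F)\ge1/\sqrt2$. The ratio of the two errors is at least of order $\sqrt p$, whereas $L$ is of order $\log p$.

A second observation identifies $\theta$ in this example. It remains open whether a constant multiple of the sample size, with a constant loss in accuracy, suffices for every class.

# 10. Proofs

**Proof of Lemma 2.2**

The sets $E_j=\{T:\Delta_n(T)\le j\delta_n\text{ for all }n\}$ are closed by (2.1), and they cover the space. By Baire's theorem, some $E_j$ contains a closed ball with center $T_0$ and radius $\eta>0$. For $\|T\|\le1$, apply (2.1) to $T_0+\eta T$ and $T_0$. This gives $\eta\Delta_n(T;1/4)\le2j\delta_n$. Now use (2.3). ∎

**Proofs of Theorem 3.5 and Corollary 3.6**

Assume (K), and let $\varepsilon>\tau_n$. By Lemma 3.4 there is a finite maximal $\varepsilon$-separated set, and it is an $\varepsilon$-cover. Thus $\log N(\varepsilon)\le1+201n\kappa$. Apply Theorem 3.1 and let $\varepsilon\downarrow\tau_n$. With $L=\log(2+n\kappa)$ and a larger absolute constant, we get $\Delta_m(\mathbf F)\le CL\tau_n$ for $m\ge CLn$. Together with Lemma 2.1 this proves Theorem 3.5. It also proves (3.2) under (K).

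Under (E), take $\varepsilon=\tau_n+n^{-a}$ in Theorem 3.1. Then $\log N(\varepsilon)\le An^{ap}$, which gives (3.2).

If $\tau_n=O(n^{-r})$, take $a=r$ and, for large $m$, take $n=\lfloor m/(C_a\log m)\rfloor$. Then (3.2) gives $\Delta_m(\mathbf F)=O(m^{-r}(\log m)^{1+r})$. The last assertion of the corollary is Lemma 2.2. ∎

**Proof of Theorem 4.1**

Run the iteration of Section 3.3 until $(0.51)^k\log N(\varepsilon)\le n\varepsilon^2$. Then $k+1$ is at most an absolute multiple of the present $L$. Since $n\varepsilon^2\ge1$, (3.1) gives $E_Fh_k\le1.02\,n\varepsilon^2$. Hence $h_k\le33n\varepsilon^2$ except on an event of probability at most $1/32$.

Draw $J=\lceil4\exp(33n\varepsilon^2)\rceil$ points independently from $q_k$. When $h_k\le33n\varepsilon^2$, the probability that all of them miss $B(F,R_k)$ is at most $e^{-4}<1/32$.

Apply [H2] to these points, using $n$ fresh observations. Conditionally on a list that meets $B(F,R_k)$, the mean squared Hellinger error is at most $C(R_k^2+\varepsilon^2)$. By Markov's inequality, the error is at most $C'(k+1)\varepsilon$ except with conditional probability $1/16$. The three failure probabilities sum to at most $1/8$. ∎

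**Proof of Corollary 4.2**

Put $r=1/(2+p)$. The upper bound follows from (E), [H1] and Lemma 2.1.

For the lower bound, choose $c>0$ with $\Delta_m(\mathbf F)\ge cm^{-r}$ for all large $m$. Fix $\eta>0$, and put $L_\eta=\log(2+A\eta^{-2-p})$. Suppose $\tau_n<\eta n^{-r}$ for arbitrarily large $n$. For such $n$, once large enough, Theorem 4.1 applies with $\varepsilon=\eta n^{-r}$ and $L\le L_\eta$. It gives

$$c\,(2CL_\eta n)^{-r}\le CL_\eta\,\eta\,n^{-r}.$$

This is false for small $\eta$, because $\eta L_\eta^{1+r}\to0$. So $\liminf_n n^r\tau_n>0$, and Lemma 2.1 completes the proof. ∎

**Proof of Theorem 4.3**

Choose $K\ge1$ with $\tau_n\le Kn^{-r}$ for all $n$. Constants in this proof may depend on $K$, $r$ and the density bounds.

For $0<\varepsilon\le\sqrt2$, put $n_\varepsilon=\lfloor(K/\varepsilon)^{1/r}\rfloor+1$. Then $\tau_{n_\varepsilon}<\varepsilon$ and $n_\varepsilon\le C\varepsilon^{-1/r}$. Consider an $\varepsilon$-separated set of $J$ points in a ball $B(F_0,2\varepsilon)$.

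For (b), take $Q=F_0$. By [H3], $\mathrm{KL}(F,Q)\le C\varepsilon^2$ throughout the ball. Lemma 3.4, at sample size $n_\varepsilon$, gives $\log J\le C\varepsilon^{2-1/r}$. A maximal separated set covers the ball, which proves the covering assertion. This bound is nonincreasing in $\varepsilon$. So [H1] applies with $\varepsilon_0$ a sufficiently large multiple of $n^{-r}$.

For (a), take $Q=(1-\eta)F_0+\eta\mu$ with $\eta=\varepsilon^2/4$. Then $H^2(F_0,Q)\le2\eta$. Throughout the ball we therefore have $H(F,Q)\le3\varepsilon$ and $dF/dQ\le4M/\varepsilon^2$. By [H3] and Lemma 3.4,

$$\log J\le C\varepsilon^{2-1/r}\log(2/\varepsilon).$$

The class has diameter at most $\sqrt2$. Multiplying these covering bounds over dyadic radii gives

$$\log N(\varepsilon)\le C\varepsilon^{2-1/r}\log^2(2/\varepsilon)\qquad(0<\varepsilon\le1).$$

Take $\varepsilon=2Kn^{-r}$, which exceeds both $\tau_n$ and $n^{-1/2}$. For large $n$ we have $\log N(\varepsilon)/(n\varepsilon^2)\le C\log^2n$. Theorem 4.1 now gives $\Delta_m(\mathbf F)\le Cn^{-r}\log\log n$ for $m\ge Cn\log\log n$. Choosing $n=\lfloor m/(C\log\log m)\rfloor$ proves (a). ∎

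**Proof of Theorem 5.1**

We use the following case of the extension theorem of Wells (1973); see also Azagra, Le Gruyer and Mudarra (2018). Let $E$ be a subset of a Hilbert space, and let $u:E\to\mathbf R$ satisfy $|u(x)-u(y)|\le\|x-y\|^2/4$. Then $u$ has a differentiable extension $U$ to the whole space whose gradient is 1-Lipschitz and vanishes on $E$.

Let $d(A,B)=\varepsilon>0$; note that $\varepsilon\le\sqrt{2M}$. Define $u=\varepsilon^2/4$ on $B$, and $u=0$ on the set $\{x\in L_2:d(x,B)\ge\varepsilon\}$, which contains $A$. Let $E$ be the union of these two sets. Every point of $L_2$ is within $\varepsilon$ of $E$. Hence $\|\nabla U\|_2\le\varepsilon$ and $|U|\le\varepsilon^2$ everywhere.

Put $T=4\varepsilon^{s-2}U$. It equals $0$ on $A$ and $\varepsilon^s$ on $B$. Also $|T|\le4\varepsilon^s$, $\|\nabla T\|_2\le4\varepsilon^{s-1}$, and

$$\|\nabla T(f)-\nabla T(g)\|_2\le4\varepsilon^{s-2}\min\{\|f-g\|_2,2\varepsilon\}\le8\|f-g\|_2^{s-1}.$$

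Thus $\mathcal C^s$ has order $s$.

For (5.1), assume $\|T\|\le1$ and let $\delta>\Delta_n(\mathbf F)$. From $n$ observations obtain $\hat f$ with $\|\hat f-f\|_2\le\delta$ with probability at least $7/8$. Put $\psi=\nabla T(\hat f)$, and use $n$ further observations to form

$$T_n=T(\hat f)+\frac1n\sum_{i=n+1}^{2n}\psi(X_i)-\int\psi\hat f\,d\mu .$$

Given $\hat f$, the bias is at most $\|\hat f-f\|_2^s$ and the variance is at most $M/n$. By Chebyshev's inequality, the error exceeds $\delta^s+5\sqrt{M/n}$ with probability at most $1/8+1/25<1/6$. The median of three independent copies fails with probability at most $3/36<1/8$. Let $\delta\downarrow\Delta_n(\mathbf F)$. ∎

**Proof of Corollary 5.2**

Part (a) follows from (5.1). Under the hypothesis of (b), Theorem 5.1 and Lemma 2.2 give $\tau_n=O(n^{-r})$ in $L_2$. Condition (K) holds, so Corollary 3.6 proves (b).

If all densities are at least $a>0$, then $2\sqrt a\,H\le d\le2\sqrt M\,H$ on $\mathbf F$. The testing radii and minimax errors in the two metrics are therefore comparable, and Theorem 4.3(b) proves (c). ∎

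**Proofs of Theorem 6.1 and Corollary 6.2**

Write $t_j=\tau_{2^j}^s$. By (2.3), choose $T_j$ with $\|T_j\|\le1$ and $\Delta_{2^j}(T_j;1/4)\ge t_j/(4K)$. Let $U_j$ be independent and uniform on $[0,1]$, and put

$$S=\sum_{j\ge1}j^{-2}U_jT_j .$$

The law of $S$ has compact support. Fix $T_0$, and consider the event

$$\mathcal E_j=\{\Delta_{2^j}(T_0+S)<j^{-4}t_j\}.$$

It is measurable by (2.1), and it is empty if $t_j=0$.

Suppose $t_j>0$, and condition on all the variables except $U_j$. If two values $u,u'$ of $U_j$ both give $\mathcal E_j$, then (2.1) implies

$$j^{-2}|u-u'|\,\frac{t_j}{4K}\le2j^{-4}t_j .$$

Hence $P(\mathcal E_j)\le8Kj^{-2}$. By the Borel–Cantelli lemma, almost surely only finitely many $\mathcal E_j$ occur. Take $j=\lceil\log_2n\rceil$ and use monotonicity in the sample size. This proves Theorem 6.1.

For the corollary, (3.2) with $a>r$ gives $\tau_n\ge n^{-r-o(1)}$. Theorem 6.1 then supplies the lower bound on $\Delta_n(T)$. The upper bound follows from Lemma 2.1 when $s\le1$, and from (5.1) when $s>1$ and $rs\le1/2$. ∎
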